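# Complete Feature Languages for Sound Numeric Abstractions in Generalized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to obtain a provably correct general plan is to abstract a family of instances into one numeric problem, such as a QNP, and to verify that the abstraction is sound. Cui, Kuang and Liu automated this verification for loop-free refinements and features built from counting and transitive closure. We ask when there is an abstraction to verify. Call a feature language *complete* if it yields a solvable sound numeric abstraction with loop-free refinements whenever isomorphism-invariant, polynomially bounded, polynomial-time features do. We consider languages that contain counting and transitive closure and are closed under first-order operations and interpretations. We prove that such a language is complete if and only if it expresses every polynomial-time query. This power is needed already for problems over one STRIPS action schema in which every execution reaches the goal in linearly many steps. Hence counting with transitive closure, fixed-point logic with counting, and rank logic are all incomplete, unconditionally. An effective complete language exists if and only if there is a logic for polynomial time. On ordered instances, fixed-point logic with counting is complete, while counting with transitive closure is complete if and only if NL = P. For features in finite-variable counting logic, finite memory and registers do not remove the obstacle.

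## 1 Introduction

Generalized planning (g-planning) asks for one plan that solves a whole family of instances. For example, repeatedly moving the topmost block above a block $A$ to the table clears $A$ in towers of every height. Since the family is infinite, testing cannot establish that such a plan is correct.

Abstraction is a main source of correctness proofs. Bonet and Geffner [2018] describe states by a few features, and describe how the features change by a qualitative numerical planning (QNP) problem [Srivastava et al., 2011]. When this description is sound, a solution of the QNP solves every instance. Abstractions have since been learned from samples [Bonet et al., 2019a], equipped with logical guarantees [Bonet et al., 2019b], derived for baggable domains [Dong et al., 2025], and proposed by language models [Cui et al., 2026].

Cui et al. [2021] placed the method in the situation calculus, building on Banihashemi et al. [2017]. Cui, Kuang and Liu [2022] then automated the soundness check. Their features use counting and transitive closure, and each high-level (HL) action is refined by a loop-free low-level (LL) program. They suggest using the verifier to learn and revise abstractions. This can succeed only if a solvable sound abstraction exists.

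Bonet and Geffner [2020, Section 11] ask for which problems QNPs are a suitable abstraction. The optimal plan length, used as a feature, always gives a one-counter QNP, so the answer depends on the feature language. The closest known limits concern the distinctions needed to represent policies or optimal values. Drexler et al. [2024] study these distinctions on benchmark domains. A recent preprint [arXiv:2612.33608] gives a STRIPS domain in which no fixed Weisfeiler–Leman dimension determines the optimal plan length. An abstraction needs less than the optimal value: it may use any measure of progress, with several counters, macro actions and a finite-state controller. Drexler et al. [2026] leave open whether polynomial plan length suffices for a policy whose termination can be read off its features.

In this paper we determine which feature languages suffice for numeric abstractions with loop-free refinements. Under standard closure conditions, a language is complete exactly when it expresses every polynomial-time query (Theorem 1). The substance is the necessity of this condition. It holds for problems in which every action is optimal, so the features have no decision to make and serve only to certify progress. Three consequences follow.

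1. The language of Cui, Kuang and Liu is incomplete, and remains so when fixed points and matrix ranks are added.
2. Finding an effective complete language is the same problem as finding a logic for polynomial time [Chandra and Harel, 1982; Gurevich, 1988].
3. A linear order on the objects, together with fixed points, restores completeness. The order alone does so if and only if NL = P.

For features in finite-variable counting logic, Theorem 2 extends the obstruction to policies with finitely many memory states and registers. For such policies, the answer to the question of Drexler et al. is negative.

The proofs use a lock with a dial. The agent tests the current setting and turns the dial if the test fails. With two settings, a certificate of termination must rank the wrong setting above the right one, and so it reveals which is right. The test is implemented with two known devices: guessing an order to evaluate a query [Abiteboul and Vianu, 1991], and erasing a computation by running it backwards [Bennett, 1973].

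## 2 Preliminaries

### 2.1 Generalized Planning Problems

A STRIPS domain consists of a finite relational vocabulary and finitely many action schemas. A *state* is a finite structure over the vocabulary, static facts included. We write $n$ for its number of objects. A ground action is applicable when its precondition atoms hold. It removes its delete atoms and then inserts its add atoms.

A *g-planning problem* consists of a STRIPS domain, an isomorphism-closed class of initial states, and a first-order goal sentence. A state is *reachable* if some applicable action sequence produces it from an initial state.

### 2.2 Feature Languages

For a structure $A$ with $n$ objects, $A^+$ adds a sort of numbers $0,\dots,n$ with order, addition and multiplication. Tuples of numbers denote larger numbers in base $n+1$. A *query* assigns to each $A$ a relation on $A^+$, invariantly under isomorphism. A *graph property* is a Boolean query on directed graphs.

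Let $\mathrm{TC}^\#$ be first-order logic over $A^+$ with transitive closure and counting terms $\#\bar x.\varphi$. Let FPC be fixed-point logic with counting.

**Definition 1.** A *feature language* is a set $L$ of queries such that:

- (L1) $L$ contains the queries of $\mathrm{TC}^\#$.
- (L2) $L$ is closed under Boolean connectives and quantifiers.
- (L3) $L$ is closed under first-order interpretations with parameters. That is, suppose first-order formulas define a structure $B$ whose objects are tuples of $A^+$. Then each $L$-query about $B$, read as a query about $A$ and the parameters, is in $L$.

Examples, each contained in the next, are $\mathrm{TC}^\#$, FPC, rank logic (FPC with matrix rank operators), and the set of all polynomial-time queries.

A *feature* is an isomorphism-invariant function $f$ from states to $\mathbb N$ that is bounded by a polynomial in $n$. Boolean features take the values 0 and 1. A feature is *over $L$* if the query $f(s)=\bar\jmath$ is in $L$. Counting terms with transitive closure, and the usual description-logic features including distances, are over $\mathrm{TC}^\#$.

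We recall the bijective $k$-pebble game [Hella, 1996]. In each round Spoiler lifts one of $k$ pairs of pebbles, Duplicator names a bijection between the two structures, and Spoiler puts the pair on an object and its image. Duplicator wins if the pebbled objects, together with any distinguished objects, always define a partial isomorphism. We then write $A\equiv_k B$. This is equivalence in $k$-variable counting logic. A function is *$k$-invariant* if it is constant on each class of $\equiv_k$.

We use four published facts.

- (F1) Every feature over FPC is $k$-invariant for some $k$ [Otto, 1997].
- (F2) There is a polynomial-time graph property $Q_0$ and, for every $k$, there are graphs $Y_k\in Q_0$ and $Z_k\notin Q_0$ with $k^{O(1)}$ vertices such that $Y_k\equiv_k Z_k$ [Cai et al., 1992].
- (F3) Some polynomial-time query is not definable in rank logic [Lichter, 2023].
- (F4) On linearly ordered structures, FPC defines exactly the polynomial-time queries, and $\mathrm{TC}^\#$ defines exactly the NL queries [Immerman, 1999].

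### 2.3 Sound Numeric Abstractions

**Definition 2.** An *abstraction* consists of:

- a vector of features $f=(f_1,\dots,f_r)$;
- an initial set $I\subseteq\mathbb N^r$ and a goal set $\Gamma\subseteq\mathbb N^r$;
- finitely many HL actions $\alpha$, each with a precondition $\mathit{Pre}_\alpha\subseteq\mathbb N^r$, a transition relation $T_\alpha\subseteq\mathbb N^r\times\mathbb N^r$, and a loop-free Golog program $m(\alpha)$ as its refinement.

All these sets are given by Boolean combinations of linear inequalities. The abstraction is *over $L$* if its features are.

QNPs and QNPs with effects $\pm1$ are special cases. Our lower bounds use only one property of refinements: there is a constant $c\ge1$ such that every execution of a refinement has at most $c$ actions. The tests inside refinements may be arbitrary.

**Definition 3.** An abstraction is *sound* if the following hold for every reachable state $s$.

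- (S1) If $s$ is initial, then $f(s)\in I$.
- (S2) If $f(s)\in\Gamma$, then $s$ is a goal state.
- (S3) If $f(s)\in\mathit{Pre}_\alpha$, then $m(\alpha)$ has an execution from $s$, and every such execution ends in a state $s'$ with $(f(s),f(s'))\in T_\alpha$.

This is the notion of Bonet and Geffner [2018], extended to programs. It follows from the conditions verified by Cui, Kuang and Liu [2022, Corollary 1], since their state constraints hold in all reachable states. Section 5 treats weaker requirements.

A *controller* has a finite set $M$ of memory states with an initial element $q_0$. At each *node* $(q,\mathbf v)\in M\times\mathbb N^r$ it selects, by linear tests, an action $\alpha$ and a memory state $q'$. We write $(q,\mathbf v)\to(q',\mathbf v')$ if $\mathbf v\in\mathit{Pre}_\alpha\setminus\Gamma$ and $(\mathbf v,\mathbf v')\in T_\alpha$. A node is *live* if it can be reached from $\{q_0\}\times I$.

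The controller is a *solution* if no infinite path starts at a live node, and the selected precondition holds at every live node with $\mathbf v\notin\Gamma$. An abstraction with a solution is *solvable*.

**Example 1.** For clearing a block $A$, take the feature $a=\#x.\,on^+(x,A)$ and the goal $a=0$. The single HL action $\langle a>0;\,a{\downarrow}\rangle$ is refined by moving the topmost block above $A$ to the table. This abstraction is sound and solvable.

Fix a polynomial $B(n)$ that bounds the features. Let $\to_n$ be the restriction of $\to$ to nodes whose entries are at most $B(n)$. This graph has polynomial size, and its transitive closure is a $\mathrm{TC}^\#$ query on tuples of numbers.

**Lemma 1.** *Fix a sound abstraction and a solution. Let $s$ be reachable and let $(q,f(s))$ be live. Then there is a plan from $s$ with marked states $s=s_0,s_1,\dots,s_j$, the last of which ends the plan, such that consecutive marked states are at most $c$ actions apart and*
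$$(q,f(s_0))\to_n(q_1,f(s_1))\to_n\cdots\to_n(q_j,f(s_j))$$
*for some memory states $q_1,\dots,q_j$.*

*Proof.* While $f(s_i)\notin\Gamma$, the selected precondition holds. By (S3), its refinement leads to a reachable state $s_{i+1}$ that extends the path. The path is finite, and its last state is a goal state by (S2). ∎

## 3 Tractable Problems and the Lock Domain

We first identify the problems on which efficiently computable features can succeed. The following notion is close to the descending heuristics of Francès et al. [2019].

**Definition 4.** A *descent function* is an isomorphism-invariant map $h$ from states to $\mathbb N\cup\{\infty\}$ whose finite values are polynomially bounded, such that for every reachable $s$:

1. if $s$ is initial, then $h(s)<\infty$;
2. if $h(s)=0$, then $s$ is a goal state;
3. if $0<h(s)<\infty$, then some successor $s'$ has $h(s')<h(s)$.

A problem is *tractable* if it has a polynomial-time descent function.

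**Proposition 1.** *A problem has a solvable sound abstraction with polynomial-time features if and only if it is tractable. The abstraction can then be taken to be a QNP with one Boolean feature, one counter and one action.*

*Proof.* Given $h$, let the Boolean feature $\mathit{ok}$ say that $h<\infty$. Let the counter $a$ equal $h$ where $h$ is finite, and 0 elsewhere. The initial condition is $\mathit{ok}$, the goal is $\mathit{ok}\wedge a=0$, and the action is $\langle \mathit{ok},a>0;\,a{\downarrow}\rangle$. Its refinement performs any applicable ground action that lowers $h$. Conditions 1–3 give (S1)–(S3), and repeating the action is a solution.

Conversely, take a sound abstraction with a solution. Put $g(s)=0$ for goal states. For any other state $s$, consider the nodes $(q,f(s))$ that are reachable in $\to_n$ from $\{q_0\}\times I$. They are live, so each has a longest outgoing $\to_n$-path. Let $g(s)$ be one plus the least of these lengths, or $\infty$ if there is no such node.

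The function $g$ is invariant, computable in polynomial time, polynomially bounded where finite, and finite on initial states. By Lemma 1, from every reachable $s$ with $0<g(s)<\infty$, at most $c$ actions lead to a smaller value of $g$. Define
$$h(s)=\min\{(c+1)\,g(s')+i \;:\; s'\text{ results from } s\text{ by } i\le c\text{ actions}\}.$$
If $s$ is reachable and $0<h(s)<\infty$, the minimum is not attained at $i=0$. The first action of a minimizing sequence then lowers $h$. Conditions 1 and 2 are immediate. ∎

**Definition 5.** A feature language $L$ is *complete* if every tractable problem has a solvable sound abstraction over $L$.

Our hard problems are of two especially simple kinds.

**Definition 6.** A problem is *foolproof* if it has a polynomial-time descent function that is finite on all reachable states and is lowered by exactly one by every action applicable in a reachable state. A problem is *reversible* if every action in a reachable state can be undone by one action.

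In a foolproof problem, "do anything applicable" is a correct general plan.

### 3.1 The Domain

The domain $\mathit{Lock}$ has two fluents. The atom $at(p)$ gives the current line of a program, and $val(x,a)$ says that slot $x$ holds $a$. There is one action schema, $\mathit{step}(p,p',x,a,y,b,z,v,v')$:

- **Precondition:** $\mathit{Rule}(p,p',x,a,y,b,z,v,v')$, $at(p)$, $val(x,a)$, $val(y,b)$, $val(z,v)$.
- **Delete:** $at(p)$, $val(z,v)$.
- **Add:** $at(p')$, $val(z,v')$.

The predicates $\mathit{Rule}$, $\mathit{Exit}$, $\mathit{Data}$, $E$, $\mathit{Next}$ and $\prec$ are static. The goal is $\exists p.\,at(p)\wedge\mathit{Exit}(p)$.

The domain $\mathit{Lock}^\pm$ has a second schema, $\mathit{undo}$. It is obtained from $\mathit{step}$ by exchanging $p$ with $p'$ and $v$ with $v'$ everywhere except in the $\mathit{Rule}$ atom.

We write a rule as $[x=a,\,y=b]\;z:v\Rightarrow v'$. An omitted test or write refers to a slot $\bot$ that always holds $\bot$.

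### 3.2 The Instances

Let $D$ be an $\{E,\mathit{Next}\}$-structure with $d$ elements, in which the $\mathit{Next}$ edges form disjoint directed cycles. We call these cycles *wheels*. A *setting* is a tuple $t=(t_1,\dots,t_w)$ of elements on wheels. The setting $t+1$ moves every coordinate one step along $\mathit{Next}$.

Fix an isomorphism-invariant polynomial-time property $R$ of pairs $(D,t)$. We say that $t$ *opens* the lock if $R(D,t)$ holds. For any enumeration $\nu_1,\dots,\nu_d$ of $D$, a polynomial-size circuit decides $R(D,t)$ from the input bits
$$E(\nu_i,\nu_{i'}),\qquad \mathit{Next}(\nu_i,\nu_{i'}),\qquad \nu_i=t_l .$$
The circuit depends only on $d$ and $w$. We take the usual tableau circuit, with fan-in at most two. Its wires $g_1,\dots,g_K$, inputs included, are listed in topological order, and $g_K$ is the output. For fixed $w$, the wires are tuples of numbers, and their order and connections are first-order definable from arithmetic.

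The objects of an instance are of three kinds.

- The *data objects* are the elements of $D$. They satisfy $\mathit{Data}$ and keep their relations $E$ and $\mathit{Next}$.
- The *control objects* are $\bot$, the bits 0 and 1, labels $\ell_1,\dots,\ell_d$, the wires, dials $\kappa_1,\dots,\kappa_w$, lines $0,\dots,\Lambda-1$, and one exit line marked by $\mathit{Exit}$. Here $\Lambda=2d+2K+w+1$. These objects are all distinct, and $\prec$ orders them as listed.
- There may be *padding objects*, which occur in no fact.

The lines form six consecutive phases. Each rule leads to the next line modulo $\Lambda$, unless stated otherwise.

1. **Label.** For $i=1,\dots,d$, one line has the rules $u:\bot\Rightarrow\ell_i$, for all $u\in D$.
2. **Compute.** For $j=1,\dots,K$, one line has rules $g_j:\bot\Rightarrow\beta$, with tests that determine the bit $\beta$.
   - For a gate, the tests read its input wires, and $\beta$ is the gate's value. There is one rule for each combination of input bits.
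   - For the input $E(\nu_i,\nu_{i'})$ there is a rule for all $u,u'\in D$. Its tests are $[u=\ell_i,\,u'=\ell_{i'}]$, and $\beta$ is the truth value of $E(u,u')$. The same holds for $\mathit{Next}$.
   - For the input $\nu_i=t_l$ there is a rule for all $u,u'\in D$. Its tests are $[u=\ell_i,\,\kappa_l=u']$, and $\beta$ is the truth value of $u=u'$.
3. **Test.** Line $\tau=d+K$ has two rules that write nothing. The rule $[g_K=1]$ leads to the exit, and $[g_K=0]$ leads to the next line.
4. **Erase.** For $j=K,\dots,1$, one line has the rules of phase 2 for $g_j$, with the write reversed to $g_j:\beta\Rightarrow\bot$.
5. **Unlabel.** For $i=d,\dots,1$, one line has the rules $u:\ell_i\Rightarrow\bot$, for all $u\in D$.
6. **Turn.** For $l=1,\dots,w$, one line has the rules $\kappa_l:u\Rightarrow u'$, for all pairs with $\mathit{Next}(u,u')$.

The *checkpoint* $X(t)$ is the state at line 0 in which each dial $\kappa_l$ holds $t_l$, while the data objects, the wires and $\bot$ hold $\bot$. It is *admissible* if the orbit $t,t+1,\dots$ has size $P\le n$ and contains exactly one opening setting, denoted $t^*$.

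**Lemma 2.** *For each $R$ there is a polynomial-time feature $\delta$ such that the following hold on the states reachable in $\mathit{Lock}^\pm$ from an admissible checkpoint.*

1. *We have $\delta\le P\Lambda$, and $\delta=0$ exactly at the goal states.*
2. *Some step is applicable in every non-goal state. Each step lowers $\delta$ by one, and each undo raises it by one. Each action is reversed by an action of the other schema.*
3. *For $0\le e<P$, the value $\delta=e\Lambda+\tau+1$ is taken at $X(t^*-e)$ and nowhere else.*

*Proof.* Take a setting $t$ in the orbit, an enumeration $\nu$ of $D$, and a line $p$. Let $S(t,\nu,p)$ be the state at line $p$ obtained from $X(t)$ by performing the writes of lines $0,\dots,p-1$. Here $\nu_i$ receives the label $\ell_i$, and the outcome of the test is ignored. Call these states *regular*. Also call regular the states obtained from $S(t^*,\nu,\tau)$ by moving to the exit.

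In phase 1, an unlabelled element is available, and every choice extends to an enumeration. On every other non-exit line, exactly one step is applicable. At line $\tau$, the wire $g_K$ holds the truth value of $R(D,t)$, whichever enumeration was chosen. Hence steps preserve regularity.

Now consider an undo in a regular state.

- In phases 1 and 2 it erases the most recent write.
- In phase 3 it returns to line $\tau$, and only when $g_K$ holds the matching bit.
- In phase 4 it restores the correct value of a wire, since the labels and all earlier wires are in place.
- In phase 5 it gives the next label to an unlabelled element.
- In phase 6 it turns a dial back, and this move is unique.

So undo actions also preserve regularity. No rule changes a slot that it tests. Therefore a step and the undo with the same parameters reverse each other.

Put $\delta=0$ at the exit, and
$$\delta(S(t,\nu,p))=e\Lambda+\tau+1-p .$$
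Here $e$ is the least integer with $t+e=t^*$, subject to $e\ge0$ if $p\le\tau$ and $e\ge1$ if $p>\tau$.

This formula gives item 1. Within a round, a step raises $p$ by one and keeps $e$, except that the step from $S(t^*,\nu,\tau)$ takes $\delta$ from 1 to 0. The step from line $\Lambda-1$ to line 0 lowers $e$ by one. This gives item 2. A positive value congruent to $\tau+1$ modulo $\Lambda$ forces $p=0$ and determines $t$. This gives item 3.

Finally, we can test in polynomial time whether a structure is isomorphic to a regular state. The order $\prec$ identifies the control objects, and $\mathit{Data}$, $E$ and $\mathit{Next}$ give $D$. For each $w\le n$, we rebuild the rules, compare them and the slot contents with the structure, and inspect at most $n$ settings. On structures that fail the test we put $\delta=0$. ∎

Thus, for fixed $R$, every isomorphism-closed class of admissible checkpoints is a foolproof problem over $\mathit{Lock}$. It is also a reversible tractable problem over $\mathit{Lock}^\pm$.

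## 4 Characterization of Complete Feature Languages

In the following theorem, items 3 and 4 say that completeness is decided already by the simplest problems.

**Theorem 1.** *For a feature language $L$, the following are equivalent.*

1. *$L$ contains every polynomial-time query.*
2. *$L$ is complete.*
3. *There is a solvable sound abstraction over $L$ for every foolproof problem over $\mathit{Lock}$ whose initial states are $\mathrm{TC}^\#$-definable and whose executions have at most $2n$ actions.*
4. *There is a solvable sound abstraction over $L$ for every reversible tractable problem over $\mathit{Lock}^\pm$.*

*Proof.* Item 1 implies item 2 by Proposition 1, and item 2 implies items 3 and 4. We show that each of items 3 and 4 implies item 1.

It suffices to show that $L$ contains every polynomial-time graph property $Q$. Indeed, the standard encoding of a structure and a tuple of parameters as a graph is a first-order interpretation. Its images can be recognized and decoded in polynomial time. So (L3) then yields all polynomial-time queries.

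**The problem.** For a graph $H$, let $D_H$ consist of $H$ and a disjoint wheel with two elements $o_0,o_1$. The only new $E$-edge is a loop at $o_1$. Take $w=1$, and let $R(D,t)$ be the property
$$E(t_1,t_1)\iff\text{the elements on no wheel induce a graph in }Q .$$
If $H\in Q$, only $o_1$ opens the lock. If $H\notin Q$, only $o_0$ does. The initial states are the checkpoints $X_0=X(o_0)$ and $X_1=X(o_1)$, without padding, for all graphs $H$.

These checkpoints are admissible with $P=2$. So the problem is foolproof over $\mathit{Lock}$, with executions of length at most $2\Lambda\le2n$. It is reversible and tractable over $\mathit{Lock}^\pm$.

The class of initial states is $\mathrm{TC}^\#$-definable. Counting gives $d$ and the $\prec$-rank of each control object. The role of each rank and the wiring of the circuit are computable in space $O(\log d)$, so they are definable on the numbers by (F4). The remaining checks are first-order. None of these checks evaluates $Q$.

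By item 3 or item 4, the problem has a sound abstraction over $L$ with a solution, in the respective domain. Fix them, and let $c$ bound the refinements. We may assume $\Lambda>c$. This excludes only finitely many graphs up to isomorphism, and first-order sentences can treat those.

**Comparing the checkpoints.** For $i\in\{0,1\}$, let $N_i$ be the set of nodes $(q,f(s))$ such that

- $s$ results from $X_i$ by at most $c$ actions, and
- $(q,f(s))$ is reachable in $\to_n$ from $(q_0,f(X_0))$ or from $(q_0,f(X_1))$.

All these nodes are live by (S1), and $N_i$ contains $(q_0,f(X_i))$. Write $N_i\rhd N_j$ if every node of $N_i$ has a nonempty $\to_n$-path to some node of $N_j$.

*Claim 1. The relations $N_0\rhd N_1$ and $N_1\rhd N_0$ do not both hold.*

Otherwise we could start at $(q_0,f(X_0))$ and alternate between the two sets forever. This would give an infinite path from a live node.

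*Claim 2. If $o_j$ opens the lock and $i\ne j$, then $N_i\rhd N_j$.*

Let $(q,f(s))\in N_i$, where $s$ results from $X_i$ by at most $c$ actions. By Lemma 2,
$$\delta(s)\ge\delta(X_i)-c=\delta(X_j)+\Lambda-c>\delta(X_j).$$
Take the marked plan from $s$ given by Lemma 1. Along it, $\delta$ changes by one at each action and ends at 0. So after at least one action it takes the value $\delta(X_j)$. By Lemma 2(3), the state at that moment is $X_j$.

Let $s_a$ be the first marked state at or after that moment. Then $a\ge1$, and $s_a$ results from $X_j$ by at most $c$ actions. Lemma 1 gives a nonempty $\to_n$-path from $(q,f(s))$ to $(q_a,f(s_a))$. The latter node therefore lies in $N_j$. This proves the claim.

Together, the claims give
$$H\in Q\iff N_0\rhd N_1 .$$

**Definability.** The structures $X_0$ and $X_1$ are first-order interpretable in $H^+$. The control objects are tuples of numbers, and the rules are first-order definable from $H$ and the wiring of the circuit.

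There are finitely many sequences of at most $c$ schema names. For each of them, applicability is a first-order condition on the action parameters. The resulting state $s$ is first-order interpretable with those parameters. By (L3), the relation $f(s)=\mathbf v$ is an $L$-query about $H$, the parameters and $\mathbf v$.

The transitive closure of $\to_n$ is an $L$-query by (L1) and (L3). The statement $N_0\rhd N_1$ combines these queries using connectives and quantifiers. By (L2), it is in $L$, and hence so is $Q$. ∎

**Corollary 1.** *There is a foolproof problem over $\mathit{Lock}$, with $\mathrm{TC}^\#$-definable initial states and executions of at most $2n$ actions, that has no solvable sound abstraction over $\mathrm{TC}^\#$, FPC or rank logic. There is also a reversible tractable problem that has none.*

*Proof.* Apply Theorem 1 to rank logic and use (F3). Rank logic contains the other two languages. For those two, (F1) and (F2) already suffice. ∎

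For these problems, no solvable abstraction over $\mathrm{TC}^\#$ satisfies the conditions of Cui, Kuang and Liu, whatever state constraints are supplied. A loop that revises such abstractions until one is verified cannot succeed.

Call a feature language *effective* if its queries are denoted by a decidable set of expressions, and an algorithm compiles each expression into a polynomial-time evaluation procedure. A *logic for polynomial time* is such a presentation of all polynomial-time queries [Gurevich, 1988].

**Corollary 2.** *An effective complete feature language exists if and only if there is a logic for polynomial time.*

*Proof.* An effective language contains only polynomial-time queries. By Theorem 1, it is complete exactly when it contains all of them. Conversely, the set of all polynomial-time queries satisfies (L1)–(L3). ∎

Call a problem *ordered* if its states carry a static linear order on all objects. Suppose that a deterministic polynomial-time memoryless policy solves an ordered problem within polynomially many steps. Then the problem is tractable: let $h(s)$ be the number of steps the policy takes from $s$, or $\infty$ if it does not reach the goal within the bound.

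**Corollary 3.** *Every ordered tractable problem has a solvable sound QNP abstraction over FPC. Every ordered tractable problem has a solvable sound abstraction over $\mathrm{TC}^\#$ if and only if $\mathrm{NL}=\mathrm P$.*

*Proof.* The first statement and the if direction follow from Proposition 1 and (F4).

For the only-if direction, take a P-complete graph property $Q$. Expand the initial states in the proof of Theorem 1 by all linear orders. The problem remains foolproof. An order on $H$ induces a first-order definable order on the objects of $X_0$ and $X_1$. The same proof therefore defines $Q$ on ordered graphs in $\mathrm{TC}^\#$. By (F4), $Q\in\mathrm{NL}$. ∎

## 5 Memory, Registers and Weaker Soundness

The proof of Theorem 1 uses soundness in all reachable states. Some frameworks ask for less. The definition of Cui et al. [2021] concerns only states produced by refinements. Rule-based policies may use features only to certify termination, and may keep objects in registers on which the features depend.

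For $k$-invariant features, the next theorem needs no soundness assumption and no bound on feature values. It says that some feature value recurs many times along every plan.

**Theorem 2.** *There is a foolproof problem over $\mathit{Lock}$, with arbitrarily large initial states and executions of length at most $n(\log n)^{O(1)}$, that has the following property.*

*Fix constants $k,c,\rho$ and a $k$-invariant function $F$ of a state and $\rho$ distinguished objects. Take a sufficiently large initial state and any plan for it, with or without undo actions. Mark positions of the plan at most $c$ actions apart, including the first and the last. Assign any $\rho$ objects to each marked position. Then $F$ takes the same value at no fewer than $n/(\log n)^{O(1)}$ marked positions. The last exponent depends only on $c$ and $\rho$.*

*Proof.* **The instances.** Let $D_w$ have $w$ wheels, whose lengths are the first $w$ primes. Give each wheel element a private graph, and an $E$-edge to every vertex of that graph. On each wheel, one element receives the graph $Y_w$ of (F2), and all others receive $Z_w$.

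Let $R(D,t)$ say that, for every $l$, the $E$-successors of $t_l$ induce a graph in $Q_0$. Consider the settings in which $t_l$ lies on the $l$-th wheel. By the Chinese remainder theorem, they form one orbit. Its size $P\ge2^w$ is the product of the primes, and exactly one of its settings, $t^*$, opens the lock. Add $P$ padding objects, and take $X(t^*+1)$ as the initial state for this $w$.

This checkpoint is admissible. The number $n_0$ of data and control objects is $w^{O(1)}$. Hence $\Lambda\le n_0\le(\log n)^{O(1)}$, and $P\ge n/2$ for large $w$. Lemma 2 gives the bound on execution length. It also shows that every plan visits all $P$ checkpoints.

**All checkpoints are equivalent.** We show that $X(t)\equiv_w X(t^*)$. Duplicator's bijection rotates the $l$-th wheel so that $t_l$ goes to $t^*_l$. Between the private graphs of a wheel element and of its image, she follows a winning strategy for the $w$-pebble game. One exists because each graph is $Y_w$ or $Z_w$. She fixes all control and padding objects.

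This strategy preserves the atomic type in $D_w$ of the pebbled data objects, and it preserves the contents of the dials. Membership of a tuple in $\mathit{Rule}$ depends only on its control entries and on the atomic type of its data entries. So the pebbles always define a partial isomorphism.

**Few values occur near checkpoints.** For each setting $t$, take the first marked position at or after the first visit to $X(t)$. The value of $\delta$ there is within $c$ of $\delta(X(t))$. So these $P$ positions are distinct once $\Lambda>2c$.

The state at such a position and its $\rho$ assigned objects are determined by three things: the checkpoint $X(t)$, a word $\sigma$ of at most $c$ schema names, and a tuple $\bar a$ of $b=9c+\rho$ objects. The tuple lists the action parameters and the assigned objects, with unused entries filled arbitrarily.

Suppose that $w\ge k+b$. Placing $b$ pebbles on $\bar a$ and leaving them there yields a tuple $\bar a'$ with
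$$(X(t),\bar a)\equiv_k(X(t^*),\bar a').$$
Apply the effects of $\sigma$ on both sides. The new facts are quantifier-free definable from the old facts and the distinguished objects, so $\equiv_k$ is preserved. The value of $F$ therefore depends only on $\sigma$ and on the isomorphism type of $(X(t^*),\bar a')$.

Padding objects are interchangeable, so there are at most $(n_0+b)^b$ such types. Thus $F$ takes at most $2^{c+1}(n_0+b)^b\le(\log n)^{O(1)}$ values at these $P\ge n/2$ positions. The pigeonhole principle completes the proof. ∎

Consider a policy with finitely many memory states and object registers, each of whose steps performs at most one action. Call it *structurally terminating* if its steps are all contained in a relation on pairs (memory state, feature vector) that has no infinite chain. This is the guarantee provided by termination tests such as Sieve [Srivastava et al., 2011].

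**Corollary 4.** *Fix $k$, and consider the problem of Theorem 2, with or without undo actions. With $k$-invariant features, it has none of the following:*

1. *a descent function;*
2. *a solvable abstraction that satisfies (S1)–(S3) merely at the states produced by refining its solution;*
3. *a structurally terminating policy that has at least one successful run from each initial state.*

*Proof.* Each would give a marked plan on which no pair (memory state, feature vector) repeats. In item 2, the proof of Lemma 1 still applies from initial states. Every feature vector would then occur at boundedly many marked positions, contradicting Theorem 2. ∎

## 6 Conclusion

We characterized the feature languages that are complete for sound numeric abstraction with loop-free refinements. Among the languages satisfying (L1)–(L3), they are exactly those that express every polynomial-time query. This power is needed to certify progress even when every action is optimal. Counting and transitive closure do not suffice, while an order on the objects together with fixed points does.

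Our lower bounds use constructed families of instances and make no claim about particular benchmarks. They do not cover refinements with loops or abstractions with fairness constraints. Either device handles a foolproof problem trivially, by moving the termination argument into the soundness check. Automating that check would therefore address problems that no solvable sound numeric abstraction over $\mathrm{TC}^\#$ can handle. We leave open whether every unordered problem that is solved in polynomially many steps by an invariant polynomial-time policy is tractable in the sense of Definition 4.
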